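# The Optimal Tradeoff Between Steady-State Accuracy and Adaptation Time in Stochastic Renewal Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a controller that processes tasks one after another, chooses a duration and a reward vector from a random menu for each task, and maximizes a concave utility of reward per unit time. The task distribution is unknown and can change without notice. Existing algorithms either converge to optimality and cannot adapt, or adapt and allow a permanent optimality gap. We show that this conflict is unavoidable and determine its exact order. Suppose durations lie in $[1/\kappa,1]$ with $\kappa\ge2$, reward rates lie in a set of unit diameter, and the utility is 1-Lipschitz. For $0<\delta\le\epsilon\le10^{-5}$, among algorithms with steady-state gap at most $\delta$, the optimal worst-case clock time for becoming $\epsilon$-optimal after a change is
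$$\Theta\left(\frac{\kappa}{\epsilon^2}\log\Big(1+\frac{\epsilon}{\kappa\delta}\Big)\right).$$
The constants are universal and do not depend on the number of rewards. For $\epsilon\le\kappa\delta$ this is $\Theta(1/(\epsilon\delta))$, as in a bandit problem, even though every menu is fully observed. Beyond that point, further accuracy has only a logarithmic cost.

## I. Introduction

A controller works through tasks $k\in\{1,2,3,\dots\}$ with no idle time between them. When task $k$ begins, it is shown a matrix $M[k]$ with finitely many rows. Each row lists a duration and a vector of $n$ rewards. The controller picks one row $(T[k],R[k])$. For a finite set $A$ of tasks define
$$T_A=\sum_{k\in A}T[k],\qquad R_A=\sum_{k\in A}R[k],\qquad U_A=\psi(R_A/T_A),$$
where $\psi$ is a concave utility function. When the matrices are i.i.d. with law $\mu$, the best long-run utility is denoted $\psi^*$. This is the model of Neely [1].

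The controller does not know $\mu$, and it has two goals. If $\mu$ never changes, its long-run utility should be within $\delta$ of $\psi^*$. We call $\delta$ the *steady-state gap*. If $\mu$ changes at an unknown time, its utility after the change should soon be within $\epsilon$ of the new optimum. The time this takes is the *$\epsilon$-adaptation time*.

For a single reward, a vanishing stepsize gives $\delta=0$ but infinite adaptation time [3]. Constant stepsizes give adaptation within $O(1/\epsilon^2)$ tasks, with $\delta$ of order $\epsilon$ [1], [2]. This paper asks what is possible in between.

### A. Example

Fix $\kappa\ge2$ and let $n=1$, $\psi(\theta)=\theta$. There are two task types:

| Type | Probability | Rows (duration, reward) |
|---|---|---|
| ordinary | $1-p$ | slow: $(1,\ \frac12-\frac1{2\kappa})$, fast: $(\frac1\kappa,\ 0)$ |
| premium | $p$ | $(1,\ 1)$ |

The slow row is optimal if $p<1/(\kappa+1)$, and the fast row is optimal if $p>1/(\kappa+1)$.

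Nothing about a task is hidden. However, the fast row lets the controller see on the order of $\kappa$ times as many tasks per unit time. A controller that correctly uses the slow row is therefore slow to notice an increase in $p$. It can learn sooner only by hurrying, which costs utility if $p$ has not changed. Thus the system has an exploration tradeoff.

### B. Main result

Choose units so that durations lie in $[1/\kappa,1]$, reward rates $R/T$ lie in a compact convex set $\Theta\subseteq\mathbb R^n$ of diameter at most 1, and $\psi:\Theta\to[0,1]$ is concave and 1-Lipschitz.

Let $\tau^*(\epsilon,\delta,\kappa)$ be the smallest $\epsilon$-adaptation time, in clock time, of an algorithm with steady-state gap at most $\delta$. Both guarantees must hold for all task distributions, and we take the worst case over $(n,\Theta,\psi)$. Let $m^*(\epsilon,\delta,\kappa)$ be the same quantity counted in tasks, for blocks whose first task may depend on the past. Section III-C gives formal definitions.

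**Theorem 1.** *There are universal constants $c,C>0$ such that for all $\kappa\ge2$ and $0<\delta\le\epsilon\le10^{-5}$,*
$$c\,\frac{\kappa}{\epsilon^2}\log\Big(1+\frac{\epsilon}{\kappa\delta}\Big)\le\tau^*(\epsilon,\delta,\kappa)\le C\,\frac{\kappa}{\epsilon^2}\log\Big(1+\frac{\epsilon}{\kappa\delta}\Big). \tag{1}$$
*The same bounds hold for $m^*(\epsilon,\delta,\kappa)/\kappa$. The lower bounds hold already for the example above, where no algorithm with zero steady-state gap has finite $\epsilon$-adaptation time.*

Throughout, put $x=\epsilon/(\kappa\delta)$. The theorem has two regimes.

- **Exploration regime, $x\le1$.** Here $\tau^*=\Theta(1/(\epsilon\delta))$. Halving the steady-state gap doubles the adaptation time. A *ladder algorithm* attains this for all $\epsilon\in[\delta,\kappa\delta]$ at once, without knowing $\epsilon$ or $\kappa$.
- **Detection regime, $x\ge1$.** Here $\tau^*=\Theta(\kappa\epsilon^{-2}\log(ex))$, so the steady-state gap can decay exponentially in the adaptation time. A *monitored algorithm* attains this. It needs $\epsilon,\delta,\kappa$ as inputs.

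We have not optimized the constants. The steady-state gap is an asymptotic quantity, and the monitored algorithm uses an enumeration that is not computationally efficient. The ladder algorithm makes one max-weight decision and one weight update per task.

### C. Prior work

Renewal optimization is developed in [4]. The work [3] proves an $\Omega(1/\epsilon^2)$ converse for convergence time, and [1], [2] match it adaptively. With its parameter set to $\delta$, the bound of [1] gives adaptation within $O(1/(\epsilon\delta))$ tasks. Its constants depend on $n$ and diverge as the shortest duration tends to zero. The tension between vanishing and constant stepsizes is raised for slotted systems in [5]. None of these works bounds adaptation time from below in terms of the steady-state gap. Boursier et al. [6] study a stationary accept-or-reject model in clock time, with regret bounds that grow with the rate of task proposals.

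Each regime has a classical relative. Logarithmic tradeoffs between false alarms and detection delay go back to Page [7] and Lorden [8], with a recent version for tracking a mean in [9]. Sampling faster when a change is suspected appears in [10]. For bandits, Garivier and Moulines [11] show that small stationary regret forces inversely large regret after a change, and [12] gives a matching frontier for a disclosed one-change family. Our converse uses change-of-measure arguments of both kinds.

Our algorithms linearize the utility as in Agrawal and Devanur [13], use online gradient descent [14], and include a noisy binary search [15]. Restarting when an optimistic estimate is beaten is an idea of Wei and Luo [16]. Their reduction, like strongly adaptive online learning [17], loses logarithmic factors that (1) cannot absorb. We avoid this loss by letting each exploration level pay for the next.

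### D. Notation

Norms are Euclidean, $\mathcal B$ is the unit ball of $\mathbb R^n$, and $z^+=\max\{z,0\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. Subscripted constants stay fixed. Ties are broken by a fixed measurable rule.

## II. Preliminaries

### A. Martingale inequalities

Kolmogorov's inequality states that a mean-zero martingale with final second moment at most $v$ reaches absolute value $z$ with probability at most $v/z^2$.

We also use the following consequence of [18, Theorem 3.4]. If $Y_1,\dots,Y_N$ are i.i.d. mean-zero vectors with $\|Y_j\|\le a$ and $\mathbb E\|Y_j\|^2\le v$, then
$$P\Big[\max_{k\le N}\Big\|\sum_{j\le k}Y_j\Big\|\ge z\Big]\le2\exp\Big(-\frac{z^2}{2Nv+2az/3}\Big). \tag{2}$$

### B. Linearizing the utility

For $q\in\mathcal B$ let $\theta(q)$ maximize $\psi(\theta)-q^\top\theta$ over $\Theta$. Define the *score*
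$$\ell(q;t,r)=t\,[\psi(\theta(q))-q^\top\theta(q)]+q^\top r .$$
It is convex in $q$ and linear in $(t,r)$.

**Lemma 1.** *If $t>0$ and $r/t\in\Theta$, then $0\le\ell(q;t,r)\le2t$ and $t\psi(r/t)=\min_{q\in\mathcal B}\ell(q;t,r)$. Hence $t\psi(r/t)$ is concave and superadditive in $(t,r)$.*

*Proof.* We have $\ell/t=\max_{\theta\in\Theta}[\psi(\theta)+q^\top(r/t-\theta)]$, which lies in $[\psi(r/t),2]$. The function $z\mapsto\max_{\theta\in\Theta}[\psi(\theta)-\|z-\theta\|]$ is a concave 1-Lipschitz extension of $\psi$ to $\mathbb R^n$. Any supergradient of it at $r/t$ lies in $\mathcal B$ and attains the lower bound. ∎

### C. Weight processes

A *weight process* with stepsize $\alpha$ starts at $q=0$ and serves some subsequence of the tasks. After serving task $k$ with weight $q[k]$, it moves to the projection onto $\mathcal B$ of
$$q[k]+\alpha\big(T[k]\,\theta(q[k])-R[k]\big).$$
This is a scaled version of the virtual queue in [1]. Put $L[k]=\ell(q[k];T[k],R[k])$.

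**Lemma 2.** *If the tasks of $A$ are consecutive among those served by the process, then*
$$\sum_{k\in A}L[k]\le T_AU_A+\frac2\alpha+\frac\alpha2T_A .$$

*Proof.* The vector $R[k]-T[k]\theta(q[k])$ is a subgradient of $\ell(\cdot\,;T[k],R[k])$ at $q[k]$. Its norm is at most $T[k]\le1$. Let $q'$ be the updated weight. Projection is nonexpansive, so for every $q\in\mathcal B$,
$$L[k]-\ell(q;T[k],R[k])\le\frac{\|q[k]-q\|^2-\|q'-q\|^2}{2\alpha}+\frac\alpha2T[k].$$
Sum over $A$ and minimize over $q$ using Lemma 1. ∎

## III. Problem formulation

### A. Boundedness assumptions

We use the normalization of Section I-B. The assumptions of [1] reduce to it with $\kappa=t_{max}/t_{min}$. To see this, divide time by $t_{max}$, divide reward rates by the diameter of their box, and shift and rescale $\psi$ using its subgradient bound. We do not need $\psi$ to be monotone.

### B. Stochastic model

A *stationary policy* $\pi$ chooses a row at random, given only the current matrix. Under a law $\mu$ it has a mean row $(t^\pi,r^\pi)$ and utility $\psi^\pi=\psi(r^\pi/t^\pi)$. Let $\Gamma$ be the closure of the convex set of mean rows. As in [1], $\psi^*=\max_{(t,r)\in\Gamma}\psi(r/t)$. Let $(t^*,r^*)$ be a maximizer.

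Let $H[k]$ contain all matrices, decisions and controller randomness before task $k$. A random set $A$ of tasks is *predictable* if $H[k]$ determines whether $k\in A$.

A *block with law $\mu$* is a predictable set $I$ of consecutive tasks, of bounded size, such that each $M[k]$ with $k\in I$ has conditional law $\mu$ given $H[k]$. Nothing is assumed about other tasks. Our upper bounds for a block hold conditionally on the history at its first task, so the past is arbitrary.

A predictable subsequence of a block is i.i.d. If a procedure is cut off early, for example by the end of a block, we bound its probabilities by imagining it continued on independent tasks with the same law.

### C. Performance measures

Define the regret
$$\mathrm{Reg}(A)=T_A(\psi^*-U_A),\qquad \mathrm{Reg}(\emptyset)=0 .$$
By Lemma 1, regret is subadditive over disjoint sets. Let $W[s,s')$ be the set of tasks that start at a clock time in $[s,s')$. An algorithm has:

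- *steady-state gap at most $\delta$* if, for every $\mu$, on i.i.d. tasks, $\limsup_{\tau\to\infty}\mathbb E[\mathrm{Reg}(W[0,\tau))]/\tau\le\delta$;
- *$\epsilon$-adaptation time at most $\tau_0$* if $\mathbb E[\mathrm{Reg}(I)]\le\epsilon\tau$ whenever $I=W[s,s+\tau)$ is a block and $\tau\ge\tau_0$;
- *$\epsilon$-adaptation within $m_0$ tasks* if $\mathbb E[\mathrm{Reg}(I)]\le\epsilon\,\mathbb E[T_I]$ whenever $I$ is a block with a fixed number $m\ge m_0$ of tasks.

By Lemma 1 and Jensen's inequality, the last bound implies $\psi(\mathbb E R_I/\mathbb E T_I)\ge\psi^*-\epsilon$, which is the criterion of [1]. The two are equivalent for linear $\psi$.

### D. Key inequalities

To *serve task $k$ at level* $v\in[0,2]$ with weight $q[k]$ means to choose a row that maximizes $\ell(q[k];T,R)-vT$. The resulting *margin* is
$$g[k]=L[k]-vT[k],\qquad |g[k]|\le2T[k].$$
Let $\sigma(M)$ be the shortest duration in $M$, and let $\bar\sigma=\mathbb E[\sigma(M)]\ge1/\kappa$.

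**Lemma 3.** *Let the task have law $\mu$.*

*(a) For any fixed weight and any level $v\le\psi^*$, the margin satisfies $\mathbb E g\ge0$. If $y=\psi^*-v>0$, then $\mathbb E g^2\le(10/y)\,\mathbb Eg$.*

*(b) There is a function $\xi(M)$ with $|\xi|\le2$, $\mathbb E\xi=0$ and $\mathbb E\xi^2\le8\bar\sigma$ such that, for any tasks $A$ and any choice of rows or convex combinations of rows,*
$$-\mathrm{Reg}(A)\le\sum_{k\in A}\xi(M[k]). \tag{3}$$

*Proof.* Let $h(q,v)$ be the margin for weight $q$ and level $v$. The shortest row shows that $h\ge-2\sigma$. Since $|h|\le2$,
$$\mathbb Eh^2\le2\,\mathbb E|h|\le2\,\mathbb Eh+8\bar\sigma. \tag{4}$$
By linearity of the score, $\mathbb Eh(q,v)=\max_{(t,r)\in\Gamma}[\ell(q;t,r)-vt]$.

For (a), the point $(t^*,r^*)$ and Lemma 1 give $\mathbb Eh\ge yt^*\ge y\bar\sigma$. Substitute this in (4) and use $y\le1$.

For (b), the minimax theorem gives
$$\min_{q\in\mathcal B}\mathbb Eh(q,\psi^*)=\max_{(t,r)\in\Gamma}t\,[\psi(r/t)-\psi^*]=0.$$
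Let $q^*$ be a minimizer and put $\xi=h(q^*,\psi^*)$. Then (4) bounds $\mathbb E\xi^2$. Finally, $-\mathrm{Reg}(A)\le\ell(q^*;T_A,R_A)-\psi^*T_A\le\sum_A\xi$. ∎

Every algorithm has $\mathbb E[T[k]\mid H[k]]\ge\bar\sigma$ during a block. So for a predictable subset $A$ of a block, the following running sums are martingales with
$$\mathbb E\Big(\sum_A\xi(M[k])\Big)^2\le8\,\mathbb ET_A,\qquad \mathbb E\Big(\sum_A\big(g[k]-\mathbb E[g[k]\mid H[k]]\big)\Big)^2\le4\,\mathbb ET_A. \tag{5}$$

## IV. The ladder algorithm

### A. Parameters

Fix $\eta\in(0,1]$. Define
$$w_j=(2/3)^j,\qquad b_j=\frac{10^4}{\sqrt{\eta w_j}},\qquad \tau_j=\frac{18b_j}{w_j}\qquad(0\le j\le J),$$
where $J$ is the largest index with $w_J\ge\eta$. Define $d_i=2^i\eta$ for $0\le i\le\nu$, where $\nu$ is the largest index with $d_\nu\le1$. Geometric summation gives
$$\sum_j\sqrt{\eta/w_j}\le6,\qquad\sum_jb_j\le\frac C\eta,\qquad\sum_j(\tau_j+1)\le\frac C{\eta^2},\qquad\tau_J\ge\frac1{\eta^2}. \tag{6}$$

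### B. Epochs

The algorithm runs in epochs. An epoch starts with a *ceiling* $u=1$, a *stage* $j=0$, *balances* $Z_1=\dots=Z_\nu=0$, and a *surplus* $S=0$. Rungs $1,\dots,\nu$ share a new weight process with stepsize $\eta$. Each stage $j$ has its own new weight process with stepsize $w_j/3$, and its own virtual queue $D$, initially 0.

For task $k$, let $i[k]$ be the largest $i\ge1$ with $Z_i\ge0$. Put $i[k]=0$ if there is none.

- **Rung step, $i[k]=i\ge1$.** Serve the task at level $u+d_i$. Add $g[k]$ to $Z_i$. Add $L[k]-uT[k]$ to $S$.
- **Search step, $i[k]=0$.** The task belongs to the current stage $j$. Serve it at level $u-w_j/3$ if $j<J$, and at level $u-w_J$ if $j=J$. Update $D\leftarrow(D-g[k])^+$.
  - If $D>b_j$, the stage *fails* and $u\leftarrow u-w_j/3$.
  - Otherwise, if the stage's tasks have total duration at least $\tau_j$, the stage *passes*.
  - A stage that fails or passes is followed by stage $j+1$.
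- **Funding, after either step.** If $i[k]<\nu$, add $d_{i[k]}T[k]/2$ to $Z_{i[k]+1}$.

The epoch ends when stage $J$ ends or when $S>11/\eta$.

By induction, $[u-w_j,u]\subseteq[0,1]$ during stage $j$, so all levels lie in $[0,2]$. Also $Z_i\ge-2$ always. We write $u[k]$ for the ceiling at task $k$. It is nonincreasing within an epoch.

### C. Discussion of the steps

The search brackets $\psi^*$ in $[u-w_j,u]$, and it ends quickly if the optimum falls. An increase in the optimum is harder to see, because the search may be using long rows and observing few tasks.

The rungs test for an increase. A higher level charges more for time, so it selects shorter rows. Rung $i$ earns $d_i$ per unit time above the ceiling, plus its margin. Half of the $d_i$ pays for attempts by rung $i+1$. The other half accumulates and eventually triggers a restart. Only the first rung is subsidized, at rate $\eta/2$, so there is no need to split an exploration budget among $\log(1/\eta)$ scales.

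## V. Performance analysis

**Theorem 2.** *For every $\eta\in(0,1]$ and every block $I$, the ladder algorithm satisfies*
$$\mathbb E[\mathrm{Reg}(I)]\le C\Big(\frac1\eta+\eta\,\mathbb E[T_I]\Big).$$
*In particular, its steady-state gap is at most $C\eta$.*

We show that every epoch costs $O(1/\eta)$, and that epochs begun inside the block tend to be long.

### A. Sample path bounds

**Lemma 4.** *In every epoch, $\sum_kd_{i[k]}T[k]\le C/\eta$. For every set $A$ of consecutive tasks in the epoch,*
$$\mathrm{Reg}(A)\le\sum_{k\in A}(\psi^*-u[k])T[k]+\frac C\eta. \tag{7}$$

*Proof.* Consider any point in the epoch. Let $T_0$ be the total duration of search steps so far, so $T_0\le C/\eta^2$ by (6). Let $G=\sum g[k]$ and $X=\sum d_{i[k]}T[k]$, both summed over rung steps so far. The update rules give
$$S=G+X,\qquad -2\nu\le\sum_iZ_i\le G+\frac X2+\frac{\eta T_0}2 .$$
Since $\nu\le1/\eta$, we get $S\ge X/2-C/\eta$. The stopping rule gives $S\le11/\eta+2$. Hence $X\le C/\eta$ and $|S|\le C/\eta$ throughout. This proves the first claim. It also shows that the epoch lasts at most $C/\eta^2$.

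Split $A$ into its rung tasks and its tasks of each stage. By subadditivity, it suffices to bound for each part the sum of $u[k]T[k]-L[k]$ and the error terms of Lemma 2.

For rung tasks, the sum is a decrease in $S$, so it is at most $C/\eta$. The error terms are also at most $C/\eta$.

For stage $j$, the sum is at most
$$w_j(\tau_j+1)-\sum g[k]\le w_j(\tau_j+1)+b_j+2,$$
because $-\sum g[k]$ is at most the increase in $D$. The error terms are at most $6/w_j+w_j(\tau_j+1)/6$. Together these are at most $Cb_j$. Now use (6). ∎

### B. The cost of a low ceiling

**Lemma 5.** *Let $A$ be the part of a block that lies in one epoch. Conditionally on the history at the first task of $A$,*
$$\mathbb E\sum_{k\in A}(\psi^*-u[k])^+T[k]\le\frac C\eta .$$

*Proof.* Put $\Delta[k]=\psi^*-u[k]\le1$. This is nondecreasing in $k$. By Lemma 4, tasks with $\Delta[k]\le4d_{i[k]}$ contribute at most $C/\eta$. Since $4d_\nu>1$, every other task has $i[k]=i-1$ and $\Delta[k]>2d_i$ for some $i\in\{1,\dots,\nu\}$.

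Fix such an $i$. The tasks of $A$ with $\Delta[k]>2d_i$ form a predictable final segment of $A$. On that segment define
$$V[k]=\exp\big(-\Delta[k]\,(Z_i[k]+2)/20\big)\in(0,1].$$
An increase in $\Delta$ can only lower $V$. The balance $Z_i$ changes in just two cases.

*Case $i[k]=i$.* The level is below $\psi^*$ by at least $\Delta[k]/2$. Put $\lambda=\Delta[k]/20$. Lemma 3(a) gives $\lambda\,\mathbb Eg^2\le\mathbb Eg$, conditionally on $H[k]$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, we get $\mathbb E[e^{-\lambda g[k]}\mid H[k]]\le1$. So $V$ does not increase in conditional expectation.

*Case $i[k]=i-1$.* Then $Z_i[k]<0$, so $V[k]\ge e^{-1/10}$. Funding multiplies $V$ by $e^{-z}$, where $z=\Delta[k]d_{i-1}T[k]/40\le1$. So $V$ decreases by at least
$$e^{-1/10}z/2\ge\Delta[k]d_{i-1}T[k]/100 .$$

Telescoping over the segment gives
$$\mathbb E\sum_{k:\,i[k]=i-1}\Delta[k]T[k]\le\frac{100}{d_{i-1}} .$$
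These bounds sum over $i$ to at most $200/\eta$. ∎

### C. Performance over a block of tasks

**Lemma 6.** *An epoch run entirely on i.i.d. tasks lasts at least $1/\eta^2$ with probability at least $1/2$.*

*Proof.* Say that stage $j$, with level $v$, is *wrong* if it fails with $v\le\psi^*$, or if it passes with $v\ge\psi^*+w_j/3$. Condition on the history at the start of the stage.

Suppose $v\le\psi^*$. The margins have nonnegative conditional means. Failure requires a run of margins with sum below $-b_j$, so the centered margin martingale must reach absolute value $b_j/2$. By (5) and Kolmogorov's inequality, this has probability at most $16(\tau_j+1)/b_j^2$.

Suppose $v\ge\psi^*+w_j/3$. If the stage passes, Lemma 2 and (3) give, summing over its tasks,
$$-b_j\le\sum g[k]\le\sum\xi(M[k])+\frac6{w_j}-\frac{w_j\tau_j}6\le\sum\xi(M[k])-2b_j .$$
By (5), this has probability at most $8(\tau_j+1)/b_j^2$.

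We have $\tau_j+1\le19b_j/w_j$. So by (6), some stage is wrong with probability at most $304\cdot6/10^4<1/4$.

Suppose no stage is wrong. By induction, $\psi^*\in[u-w_j,u]$ during every stage $j$. Stage $J$ then cannot fail, and passing it takes time at least $1/\eta^2$. So an early ending must be caused by $S$.

Consider the rung tasks that start in the first $1/\eta^2$ time units of the epoch. Their total duration is at most $2/\eta^2$. Since $u\ge\psi^*$, Lemma 2 and (3) give, after each of them,
$$S\le\sum\big(L[k]-\psi^*T[k]\big)\le\sum\xi(M[k])+\frac3\eta .$$
An early ending therefore requires the last sum to reach $8/\eta$. By (5), that has probability at most $16/64=1/4$. ∎

*Proof of Theorem 2.* Call an epoch that begins in $I$ *short* if it ends within $I$ and lasts less than $1/\eta^2$. By Lemma 6, each epoch that begins in $I$ is short with conditional probability at most $1/2$. At most $\eta^2T_I+1$ of them are not short. Counting also the epoch in progress when $I$ starts, the expected number of epochs that meet $I$ is at most $2\eta^2\mathbb ET_I+3$.

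By Lemmas 4 and 5, each contributes conditional expected regret at most $C/\eta$. Subadditivity completes the proof. ∎

## VI. The monitored algorithm

This section treats $x\ge1$. The controller normally follows a stationary policy that is nearly optimal for its long history. It hands control to the ladder algorithm when recent tasks suggest a change. False alarms are allowed to be fairly common, because most of them are cheap to dismiss.

### A. Estimates

**Lemma 7.** *There is a universal $c_0\in(0,1]$ such that the following hold for i.i.d. tasks, $y\in(0,1]$ and integers $N\ge1$.*

*(a) Use a stationary policy $\pi$ until the total duration first reaches $N$. The achieved utility $U$ satisfies $P[|U-\psi^\pi|>y]\le4e^{-c_0y^2N}$.*

*(b) The optimal utility $\hat\psi$ for the empirical law of $N$ tasks satisfies $P[|\hat\psi-\psi^*|>y]\le6e^{-c_0y^2N/\kappa}$.*

*Proof.* Write $t=t^\pi$ and $Y=R-(r^\pi/t)T$. Then $\mathbb EY=0$ and $\|Y\|\le T\le1$. Both $\mathbb E\|Y\|^2$ and $\mathrm{Var}(T)$ are at most $t$. Apply (2) to $N'$ tasks. Except with probability $4e^{-cy^2N't}$, their total duration is at least $N't/2$ and all partial sums of $Y$ have norm at most $yN't/4$.

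For (a), take $N'=\lceil2N/t\rceil$, so that $2N\le N't\le3N$. On the good event, stopping occurs within $N'$ tasks, and the achieved rate is within $y$ of $r^\pi/t$.

For the lower tail in (b), take $N'=N$ and a policy with $\psi^\pi\ge\psi^*-y/2$. Note that $t\ge1/\kappa$. On the good event, the selected rows have utility at least $\psi^*-y$. They define a policy for the empirical law, so $\hat\psi\ge\psi^*-y$.

For the upper tail, $\hat\psi>\psi^*+y$ and (3) imply $\sum_k[\xi(M[k])-y\sigma(M[k])]\ge0$. The terms have mean $-y\bar\sigma$, magnitude at most 3, and second moment at most $18\bar\sigma$. By (2), the probability is at most $2e^{-cy^2N\bar\sigma}$. ∎

**Lemma 8.** *Let $A$ be a predictable subset of a block. Suppose each $k\in A$ is served by a stationary policy $\pi[k]$ determined by $H[k]$. Then*
$$\mathbb E[\mathrm{Reg}(A)]\le\mathbb E\sum_{k\in A}(\psi^*-\psi^{\pi[k]})T[k]+\sqrt{\mathbb ET_A}.$$

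*Proof.* Put $Y[k]=R[k]-(r^{\pi[k]}/t^{\pi[k]})T[k]$. Concavity and the Lipschitz property give
$$T_AU_A\ge\sum_A\psi^{\pi[k]}T[k]-\Big\|\sum_AY[k]\Big\| .$$
The $Y[k]$ are martingale differences with $\|Y[k]\|^2\le T[k]$, so the last norm has mean at most $\sqrt{\mathbb ET_A}$. ∎

A *trial* is a new run of the ladder algorithm with $\eta=\epsilon$, stopped when its duration reaches $\epsilon^{-2}$. By Theorem 2, the part of a trial that lies in a block has conditional expected regret at most $C/\epsilon$.

For a complete trial on i.i.d. tasks, (3) and (5) give $\mathbb E[(-\mathrm{Reg})^+]\le4/\epsilon$. So its achieved utility satisfies
$$\mathbb E|U-\psi^*|\le\epsilon^2\,\mathbb E|\mathrm{Reg}|\le C_1\epsilon \tag{8}$$
for a universal constant $C_1\ge1$.

### B. Algorithm

Assume $\epsilon\le1/(4C_1)$. For all $j\ge0$ with $y_j\le1$, define
$$y_j=2^{j+2}C_1\epsilon,\qquad a_j=2j+\log(ex),\qquad N_j=\Big\lceil\frac{5\kappa a_j}{c_0y_j^2}\Big\rceil .$$
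Put $F=N_0$. Then
$$F=\Theta\big(\kappa\epsilon^{-2}\log(ex)\big),\qquad N_j\le F,\qquad y_jN_j\le C\epsilon F. \tag{9}$$

*Frames.* Frame $f\ge0$ is $W[fF,(f+1)F)$. Every frame starts in steady mode. Any period or probation that is unfinished when the frame ends is abandoned.

*Reference policy.* A rational max-weight rule picks a row that maximizes the inner product with a fixed vector in $\mathbb Q^{n+1}$. Enumerate all finite mixtures of such rules with rational probabilities. Let $\pi_f$ be the best of the first $f+1$ of them for the empirical law of tasks $1,\dots,f$. For $f=0$ use the first.

*Steady mode.* Serve tasks with $\pi_f$. For each $j$, cut the steady tasks of the frame into consecutive *$j$-periods*. A $j$-period ends when its duration reaches $N_j$, so it contains at least $N_j$ tasks. At its end, compute:

- its achieved utility $U$;
- the optimal utility $\hat\psi$ for the empirical law of its first $N_j$ tasks.

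If $\hat\psi>U+3y_j$, raise an *alarm* with *target* $U+3y_j$. Then enter probation, using the smallest target if several alarms occur together.

*Probation.* Run trials one after another. A trial is *won* if its achieved utility exceeds the target, and *lost* otherwise. Return to steady mode as soon as lost trials outnumber won trials.

### C. Analysis

**Theorem 3.** *Let $\kappa\ge2$, $\epsilon\le1/(4C_1)$ and $0<\delta\le\epsilon/\kappa$. The monitored algorithm has steady-state gap at most $C\delta$. For every block $I$,*
$$\mathbb E[\mathrm{Reg}(I)]\le C\epsilon\,(F+\mathbb E[T_I]).$$

*Proof.* Write $\Delta_f=\psi^*-\psi^{\pi_f}$. Consider a $j$-period that begins inside a block. Call it *accurate* if $|U-\psi^{\pi_f}|\le y_j$ and $|\hat\psi-\psi^*|\le y_j$. Call it *misleading* if $U<\psi^{\pi_f}-y_j$. By Lemma 7, conditionally on the history at its start,
$$P[\text{not accurate}]\le10e^{-5a_j}<\tfrac16,\qquad P[\text{misleading}]\le4e^{-5\kappa a_j}. \tag{10}$$
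By (8), a trial's utility differs from $\psi^*$ by $y_0$ or more with probability at most $1/4$. A frame contains at most $\epsilon^2F+1$ trials.

*Adaptation.* At most $T_I/F+2$ frames meet $I$. It therefore suffices to show that the part of $I$ in any one frame has conditional expected regret at most $C\epsilon F$.

The trials contribute at most $(\epsilon^2F+1)C/\epsilon\le C\epsilon F$. By Lemma 8, the steady tasks contribute at most $\sqrt{F+1}\le C\epsilon F$, plus $\Delta_f$ times their expected duration. If $\Delta_f<6y_0$, this last term is at most $C\epsilon F$.

Otherwise choose $j$ with $6y_j\le\Delta_f<12y_j$. An accurate $j$-period has $\hat\psi-U\ge4y_j$, so it raises an alarm. Its target is at most
$$\psi^{\pi_f}+4y_j\le\psi^*-2y_j .$$
Each following trial is then lost with conditional probability at most $1/4$. Hence $3^{\text{lost}-\text{won}}$ is a supermartingale, and the controller returns to steady mode within the frame and block with probability at most $1/3$.

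So each $j$-period that begins in this part of $I$ is followed by another with conditional probability at most $1/6+1/3=1/2$. Counting the one already in progress, at most 3 such periods meet this part of $I$ in expectation. The last term is thus at most $12y_j\cdot3(N_j+1)$, which is at most $C\epsilon F$ by (9).

*Steady state.* Let all tasks be i.i.d. The closed convex hull of the mean rows of the rational max-weight rules has the same support function as $\Gamma$ in all rational directions, so it equals $\Gamma$. Hence the enumerated policies have utilities with supremum $\psi^*$.

By Hoeffding's inequality and the Borel–Cantelli lemma, the largest error in the empirical mean rows of the first $f+1$ policies tends to zero almost surely. So $\Delta_f\to0$ almost surely and in mean. Lemma 8, applied to all steady tasks of $W[0,\tau)$ together, shows that their expected regret is at most $o(\tau)$. Trials in frames with $\Delta_f>y_0$ also contribute at most $o(\tau)$.

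Now consider a frame with $\Delta_f\le y_0$. An accurate period raises no alarm. A period that is not misleading can only set a target of at least
$$\psi^{\pi_f}+2y_j\ge\psi^*+y_0 .$$
With such a target, each trial is won with probability at most $1/4$. The count of won minus lost trials then has drift at most $-1/2$, so the probation has at most 2 trials in expectation.

At most $F/N_j+1\le2F/N_j$ periods of scale $j$ begin in the frame. By (10), the expected number of trials in the frame is at most
$$\sum_j\frac{2F}{N_j}\Big[20e^{-5a_j}+4e^{-5\kappa a_j}(\epsilon^2F+1)\Big].$$
Since $\epsilon^2F+1\le C\kappa a_j$, the bracket is at most $Ce^{-a_j}$. The sum is therefore at most
$$CF\sum_j\frac{y_j^2}\kappa e^{-a_j}\le CF\,\frac{\epsilon^2}{\kappa x}\sum_j\Big(\frac4{e^2}\Big)^j\le C\epsilon\delta F .$$
Each trial costs at most $C/\epsilon$ in conditional expectation. So the trials of this frame cost at most $C\delta F$, and the steady-state gap is at most $C\delta$. ∎

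## VII. Converse

**Theorem 4.** *Let $\kappa\ge2$ and $0<\delta\le\epsilon\le10^{-5}$, and put $\gamma=10^3\epsilon$. In the example of Section I-A, suppose an algorithm has steady-state gap at most $\delta$. Suppose it has $\epsilon$-adaptation time at most $\tau_0$, or $\epsilon$-adaptation within $\kappa\tau_0$ tasks. Then*
$$\tau_0\ge\frac{\kappa}{64\gamma^2}\log(1+x). \tag{11}$$

*Proof.* Since $x\ge1/\kappa$, the right side of (11) exceeds 12. So it suffices to prove (11) for $\tau=\max\{\tau_0,12\}$.

*Two laws.* Let $\mu_\pm$ have $p_\pm=(1\pm\gamma)/(\kappa+1)$. The quantity $R-T/2$ does not depend on the chosen row, and its mean under $\mu_\pm$ is $\pm\gamma/(2\kappa)$.

Under $\mu_-$, the slow row is optimal and $\psi^*=\frac12-\frac\gamma{2\kappa}$. Under $\mu_+$, the fast row is optimal and $\psi^*=\frac12+\frac{\gamma}{2\kappa t_+}$, where
$$t_+=p_++\frac{1-p_+}\kappa\le\frac{2.5}\kappa .$$

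Let $N_{\rm fast}$ and $N_{\rm slow}$ count the fast and slow rows used in a block. The conditional expected regret of a task is $\frac\gamma{2\kappa}\mathbb E[1-T]$ under $\mu_-$, and $\frac\gamma{2\kappa t_+}\mathbb E[T-t_+]$ under $\mu_+$. Regret is additive here, so
$$\mathbb E_-\mathrm{Reg}\ge\frac\gamma{4\kappa}\,\mathbb E_-N_{\rm fast},\qquad\mathbb E_+\mathrm{Reg}\ge\frac\gamma{10}\,\mathbb E_+N_{\rm slow}. \tag{12}$$

Write $\mathrm{kl}$ for Bernoulli relative entropy. The bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ shows that both $\mathrm{kl}(p_-,p_+)$ and $\mathrm{kl}(p_+,p_-)$ are at most $\rho=16\gamma^2/\kappa$.

*A quiet window.* Let $P_-$ be the law of the system when all tasks are i.i.d. $\mu_-$. By (12), the long-run expected rate of fast rows is at most $4\kappa\delta/\gamma$. So there is a deterministic multiple $s$ of $\tau$ such that, in $I=W[s,s+\tau)$,
$$\mathbb E_-N_{\rm fast}\le\frac{5\kappa\delta\tau}\gamma=\frac\tau{200x}. \tag{13}$$

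Let $P_+$ be the law of the system when tasks that start before time $s$ use $\mu_-$ and all others use $\mu_+$. We claim that, in $I$,
$$\mathbb E_+N_{\rm slow}\le\tau/30. \tag{14}$$

Under the clock-time hypothesis, this is immediate from (12). Under the task-count hypothesis, use the block of the first $\lceil\kappa\tau\rceil$ tasks from time $s$ onward, which contains $I$. If $\bar N$ is its expected number of slow rows, its expected duration is at most $\bar N+\lceil\kappa\tau\rceil t_+\le\bar N+3\tau$. Then (12) gives $100\bar N\le\bar N+3\tau$, which proves (14).

*Case $x\le1$.* Put $m=\lceil\kappa\tau/24\rceil\le\kappa\tau/12$. By (13) and $\kappa x\ge1$,
$$P_-[N_{\rm fast}\ge m]\le0.12 .$$

Under $P_+$, truncate $I$ just after its $m$-th fast row, if there is one. By Wald's identity, the expected number of premium tasks in the truncated block is $p_+/(1-p_+)\le2/\kappa$ times the expected number of ordinary tasks. So its expected duration is at most
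$$\frac\tau{30}+\frac m\kappa+\frac2\kappa\Big(\frac\tau{30}+m\Big)\le\frac{19\tau}{60}.$$
If $N_{\rm fast}<m$, that duration is at least $\tau-1\ge11\tau/12$. Markov's inequality gives $P_+[N_{\rm fast}\ge m]\ge0.65$.

By Pinsker's inequality, the relative entropy of $P_-$ with respect to $P_+$, up to the end of $I$, is at least $1/2$. By the chain rule it is at most
$$\rho\,\mathbb E_-|I|\le\rho\Big(\tau+1+\frac\tau{200x}\Big)\le\frac{2\rho\tau}x .$$
Hence $\rho\tau\ge x/4\ge\frac14\log(1+x)$.

*Case $x\ge1$.* The first $N=\lfloor\tau\rfloor\ge11\tau/12$ tasks from time $s$ onward all belong to $I$. Pick one uniformly at random, and let $\phi_\pm$ be the probability under $P_\pm$ that it uses the fast row. By (13), (14) and $p_+\le1/2$,
$$\phi_-\le\frac1{180x},\qquad\phi_+\ge0.46 .$$
The chain rule and the data processing inequality give
$$\rho\tau\ge\rho N\ge\mathrm{kl}(\phi_+,\phi_-)\ge0.46\log(180x)-\log2\ge\tfrac14\log(1+x).$$

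Both cases give (11). ∎

*Proof of Theorem 1.* Theorem 4 gives both lower bounds. An algorithm with zero steady-state gap satisfies its hypothesis for every $\delta\in(0,\epsilon]$, so it has no finite adaptation time.

For the upper bounds, put $\epsilon'=\epsilon/C_2$ and $\delta'=\delta/C_2$, with $C_2$ a large universal constant. This leaves $x$ unchanged.

- If $x\le1$, use Theorem 2 with $\eta=\delta'$, and note that $1/(\epsilon\delta)=\kappa x/\epsilon^2\le2\kappa\epsilon^{-2}\log(1+x)$.
- If $x\ge1$, use Theorem 3 with $(\epsilon',\delta')$, and note that $\log(ex)\le2\log(1+x)$.

In both cases the steady-state gap is at most $\delta$, and every block satisfies
$$\mathbb E[\mathrm{Reg}(I)]\le\frac\epsilon4\big(\tau_0+\mathbb ET_I\big)$$
for some $1\le\tau_0\le C\kappa\epsilon^{-2}\log(1+x)$. A window of length $\tau\ge\tau_0$ has $T_I\le2\tau$. A block of at least $\kappa\tau_0$ tasks has $T_I\ge\tau_0$. Both adaptation guarantees follow. ∎

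## VIII. Conclusion

For renewal systems with bounded reward rates, a Lipschitz concave utility and duration ratio $\kappa\ge2$, exact long-run optimality and uniformly fast adaptation are incompatible in the worst case. Formula (1) gives the order of the best compromise. When $\delta\ge\epsilon/\kappa$, the controller should spend its allowed gap on hurrying through tasks to gather samples. For smaller $\delta$, the samples it receives anyway suffice to raise an alarm, and accuracy becomes cheap.

Two questions remain open. The first is whether one algorithm, given only $\delta$, can attain (1) for all $\epsilon\ge\delta$ at once. We have shown this only for $\epsilon\le\kappa\delta$. The second is whether the detection regime can be attained with updates as simple as those of the ladder algorithm.
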